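# Deep Quantum Circuits without Poor Local Minima: A Square-Root Threshold for Repeated Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantum neural networks repeat one layer of $K$ parameterized gates, and enough repetitions are widely expected to remove all spurious local minima. We determine when this is true for random layers, up to a constant factor in $K$, and give a sufficient condition for arbitrary layers. Let $d$ be the Hilbert space dimension and $r$ the dimension spanned by the training states. We prove that: 1) if the commutators inside one layer are nondegenerate, then beyond an explicit depth every local minimum is global, even where the Jacobian is singular; 2) this applies to networks of diagonal phases and Fourier transforms in prime dimension; 3) it applies with high probability to a random layer with $K\ge C\sqrt{dr}$, for all observables at once, and $O((dr)^{5/4}\log d)$ parameters suffice at the threshold; and 4) for a random layer with $3\le K\le\sqrt{dr}/30$, almost surely one fixed loss has a poor local minimum at every depth. The number of distinct gates needed is thus of the order of the square root of the dimension of the output manifold.

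## 1 Introduction

Quantum neural networks and variational eigensolvers are trained by local search on a non-convex loss. With few parameters, this loss can have exponentially many spurious local minima (You and Wu, 2021). The usual remedy is to repeat a fixed layer many times with independent angles, and experiments show a sharp improvement once the circuit is deep enough (Kiani et al., 2020; Larocca et al., 2023). The standard explanation comes from quantum control (Rabitz et al., 2004): the loss has no spurious minima on the unitary group, and a parameterization with a surjective Jacobian inherits this property. However, the Jacobian of a repeated layer has rank at most $K$ at the origin, whatever the depth. This explanation therefore does not tell us which layers become free of spurious minima when repeated.

We answer this question for random layers and give a deterministic criterion for general ones. Our main tool is an inequality showing that the commutators inside each layer force negative eigenvalues of the Hessian at singular points, and that these contributions add up over the layers.

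## 2 Repeated layers with arbitrary generators

### 2.1 Model and notation

A *layer* is a list $H_1,\dots,H_K$ of traceless Hermitian $d\times d$ matrices. Set $H_{j+K}=H_j$. The circuit of depth $L$ has $M=KL$ angles and is given by
$$
U_j=e^{\mathrm i\theta_jH_j}\cdots e^{\mathrm i\theta_1H_1},\qquad U_0=I,\qquad U(\theta)=U_M .
$$
Let $\Psi\in\mathbb C^{d\times r}$, $1\le r\le d$, have orthonormal columns that span the training states. The output manifold is $\mathcal M=\{U\Psi:U\in SU(d)\}$. It is connected, and its dimension $N$ satisfies $dr-1\le N\le 2dr$. The output map is $\Phi(\theta)=U(\theta)\Psi$. As in Larocca et al. (2023), we consider the losses
$$
\mathcal L(\theta)=\operatorname{tr}\big(O\,U(\theta)\rho\,U(\theta)^\dagger\big),\tag{1}
$$
where $O$ and $\rho$ are Hermitian and the range of $\rho$ lies in that of $\Psi$. The case $r=1$ is the variational eigensolver. Let $\mathcal L_*=\min_{U\in SU(d)}\operatorname{tr}(OU\rho U^\dagger)$. Local minima need not be strict, and a local minimum is *spurious* if it is not global.

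We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The space $\mathfrak{su}(d)$ of traceless anti-Hermitian matrices carries the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^\dagger B)$. The direction contributed by gate $j$ is
$$
Y_j=Y_j(\theta)=\mathrm i\,U_{j-1}^\dagger H_jU_{j-1}\in\mathfrak{su}(d).
$$
Finally, $\mathcal C_r$ is the set of traceless parts of anti-Hermitian matrices of rank at most $2r$.

### 2.2 Background

Larocca et al. (2023) call a circuit overparameterized when its Fisher information attains the largest achievable rank at some point. They bound this rank and observe numerically that spurious minima disappear near its saturation. Saturation alone is not sufficient, as a two-qubit example shows (Senge, 2026). Zhang et al. (2026) obtain a positive result for the special architecture of matrix product states. The closest general guarantee assumes full rank everywhere.

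**Proposition 2.1** (Wiedmann et al., 2025). *Suppose that $U(\theta)$ is real analytic, and that the matrices $U^\dagger\partial_jU$ are uniformly bounded and span $\mathfrak{su}(d)$ at every $\theta$. Then, for a small step size and almost every initial point, gradient descent for the variational eigensolver either diverges to infinity or converges to a ground state.*

As those authors note, the hypothesis fails at $\theta=0$ unless the generators themselves span $\mathfrak{su}(d)$. This leaves the following question.

**Question 2.2.** *For which layers is there a depth beyond which no loss of the form (1) has a spurious local minimum, and how large is that depth?*

### 2.3 Results

For an integer $1\le h\le K/2$, define the real $h\times h$ matrix
$$
B_\theta(\Lambda)=\big(\langle\Lambda,[Y_{h+b},Y_a]\rangle\big)_{a,b\le h}.
$$
It involves only one layer.

**Definition 2.3.** Let $\beta,\gamma>0$. A layer is *$(\beta,\gamma)$-nondegenerate* if there is an $h\le K/2$ such that, for every $\theta\in\mathbb R^K$:

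- (a) $\|\sum_{j\le2h}t_jY_j\|\le\beta\|t\|_2$ for all $t\in\mathbb R^{2h}$;
- (b) $\|B_\theta(\Lambda)\|_*\ge\gamma\|\Lambda\|_*$ for all $\Lambda\in\mathcal C_r$ orthogonal to $Y_1,\dots,Y_{2h}$.

Condition (a) fixes the scale. Condition (b) says that a direction missed by the gates is detected by their commutators.

**Theorem 2.4** (Loss surface of a repeated layer). *Suppose that the layer is $(\beta,\gamma)$-nondegenerate and that $L\ge 80\,dr\,\beta^2/\gamma$. Then:*

- *(i) $\Phi:\mathbb R^M\to\mathcal M$ is an open map. If its image is closed, it is onto.*
- *(ii) For every continuous $F:\mathcal M\to\mathbb R$, $\Phi$ maps local minima of $F\circ\Phi$ to local minima of $F$.*
- *(iii) For every $C^2$ function $F$, $\Phi$ maps critical points of $F\circ\Phi$ with positive semidefinite Hessian to critical points of $F$.*
- *(iv) For every loss (1), every local minimum is global and has value $\mathcal L_*$.*

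The criterion can be checked by hand for products of diagonal phases and Fourier transforms, which are building blocks of unitary recurrent networks (Arjovsky et al., 2016).

**Corollary 2.5** (An explicit architecture). *Let $d$ be prime. Let $H_1,\dots,H_{d-1}$ be an orthonormal basis of the real traceless diagonal matrices, and let $H_d,\dots,H_{2d-2}$ be their conjugates by the discrete Fourier transform. Then the conclusions of Theorem 2.4 hold for all $L\ge20\,d^3r$.*

For $r=d$, this circuit is an open map onto a group of dimension $d^2-1$, although its Jacobian at the origin has rank $2d-2$.

## 3 Repeated layers with random generators

We now ask how many distinct generators a typical layer needs.

### 3.1 Model

Let $d$ be even, and let $P$ be a traceless Hermitian matrix with $P^2=I$, such as a Pauli string. A *random layer* has generators $H_k=W_k^\dagger PW_k$, where $W_1,\dots,W_K$ are independent Haar unitaries. The layer is drawn once and then repeated, so depth adds parameters but no randomness.

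### 3.2 Background

Anschuetz (2022) showed, in a random-field model of quantum circuits, that local minima concentrate near the optimum once there are enough parameters. A convergence guarantee is known when every gate has its own random basis.

**Proposition 3.1** (High-level description of the main result of You et al., 2022). *Suppose that an independent Haar unitary is inserted at every gate. Then $\operatorname{poly}(d,\kappa)$ parameters suffice for gradient flow on the variational eigensolver to converge with high probability, where $\kappa$ is the spectral ratio of $O$.*

In our notation this is the regime $L=1$, in which at least $N$ distinct generators are needed just to cover $\mathcal M$. The proof uses independence across all gates, which is lost when a layer is repeated. On the negative side, de Fouquieres and Schirmer (2013) constructed traps for particular continuous-time control systems with a fixed drift and duration.

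### 3.3 Results

**Theorem 3.2** (Above the threshold). *There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, $K\ge C\sqrt{dr}$ and $\bar K=\min(K,d)$. With probability at least $1-e^{-d}$, the map $\Phi$ is onto and the conclusions of Theorem 2.4 hold for every*
$$
L\ \ge\ C\Big(\frac{dr}{\bar K}\Big)^{3/2}\Big(1+\frac{\bar K\log d}{d}\Big).
$$

**Theorem 3.3** (Below the threshold). *Let $3\le K\le\sqrt{dr}/30$. Almost surely:*

- *(i) There are $O$, $\rho$ and $\Delta>0$, independent of $L$, such that for every $L\ge1$ the loss (1) has a local minimum with value $\mathcal L_*+\Delta$.*
- *(ii) For all large $L$ the circuit realizes every element of $SU(d)$, so this local minimum is spurious.*
- *(iii) If $r=1$, then for every $\varepsilon>0$ the loss in (i) can be taken to be the infidelity $1-|\chi^\dagger U(\theta)\Psi|^2$ to a unit vector $\chi$, with $\Delta\ge1-\varepsilon$.*

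Together, the two theorems answer Question 2.2 for random layers with $K\ge3$: the threshold is $K=\Theta(\sqrt N)$. For the variational eigensolver, $O(\sqrt d)$ distinct gates and $O(d^{5/4})$ parameters remove all spurious minima. This holds for every observable, including one chosen after the layer is drawn, and needs no spectral gap. Unlike Proposition 3.1, it gives no rate of convergence.

## 4 Proof idea and important lemmas

Suppose that the loss is stationary at $\theta$ while its gradient on $\mathcal M$ is nonzero. On the kernel of the Jacobian, the Hessian is then an ordered sum of commutators. For continuous-time controls, optimality forces the commutators between control directions to vanish, by the condition of Goh (1966). That argument uses arbitrarily fast oscillations, which a finite circuit does not have. We replace it by a quantitative inequality (Lemma 4.2). Its proof is a discrete version of the idea that the length of a monotone curve of Lagrangian subspaces is controlled by its Maslov index (see Agrachev, 2008).

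A layer has about $K^2$ commutators, and $\mathcal C_r$ has dimension of order $dr$. This comparison is the source of the square root. Below the threshold, we construct a discrete analogue of the rigid curves of Bryant and Hsu (1993) and Montgomery (1994).

### 4.1 Notation and cited results

Let $\operatorname{ind}(Q)$ be the number of negative eigenvalues of a quadratic form $Q$. For $\Lambda\in\mathfrak{su}(d)$, let $\Omega_\Lambda Z=[\Lambda,Z]$. This is a skew-symmetric operator on $\mathfrak{su}(d)$, and $\langle\Lambda,[Z',Z]\rangle=\langle Z,\Omega_\Lambda Z'\rangle$. Put $|\Omega_\Lambda|=(\Omega_\Lambda^T\Omega_\Lambda)^{1/2}$ and
$$
Q_\Lambda(t)=\sum_{a<b\le M}t_at_b\,\langle Y_a,\Omega_\Lambda Y_b\rangle .
$$
We use three published results.

**(F1)** (Agrachev and Sachkov, 2004, Theorem 20.3.) Let a smooth map $\Phi$ between manifolds have corank $m\ge1$ at $\theta$. Suppose that, for every nonzero covector $\xi$ annihilating the image of $D\Phi(\theta)$, the form $\xi\circ D^2\Phi(\theta)$ on $\ker D\Phi(\theta)$ has at least $m$ negative eigenvalues. Then $\Phi$ maps neighborhoods of $\theta$ to neighborhoods of $\Phi(\theta)$.

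**(F2)** (Meckes and Meckes, 2013, Corollary 17.) Let $f$ be a real function of independent Haar unitaries in $U(d)$ that is $\lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then $\Pr(|f-\mathbb Ef|\ge u)\le2\exp(-c\,du^2/\lambda^2)$, with an absolute constant $c>0$.

**(F3)** (D'Alessandro, 2002.) If $X_1,\dots,X_K$ generate the Lie algebra of a compact connected Lie group, there is an $L_0$ such that every group element is a product of at most $L_0$ factors $e^{tX_k}$.

### 4.2 Lemmas

The lemmas are proved in Appendix A.

**Lemma 4.1** (Hessian at a singular point). *Let $\xi\ne0$ be a covector at $\Phi(\theta)$ that annihilates the image of $D\Phi(\theta)$. There is a nonzero $\Lambda\in\mathcal C_r$, orthogonal to all $Y_j$, such that $\xi\circ D^2\Phi(\theta)=Q_\Lambda$ on $\ker D\Phi(\theta)$.*

**Lemma 4.2** (Index inequality). *Let $v_1,\dots,v_M\in\mathbb R^n$, let $\Omega$ be skew-symmetric with $\|\Omega\|\le1$, and let $Q(t)=\sum_{a<b}t_at_b\,v_a^T\Omega v_b$. Let $I_1,J_1,\dots,I_L,J_L$ be disjoint intervals of indices, listed in increasing order. Suppose that, for each interval, the matrix formed by its vectors has operator norm at most $\kappa$. Then*
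$$
\sum_{l=1}^L\big\|(v_a^T\Omega v_b)_{a\in I_l,\,b\in J_l}\big\|_*\ \le\ 2\pi\kappa^2\big(n+\operatorname{ind}(Q)\big).
$$

**Lemma 4.3** (Spectrum of the commutator). *For $\Lambda\in\mathcal C_r$ and $Z\in\mathfrak{su}(d)$:*

- *(i) $\operatorname{rank}\Omega_\Lambda\le4dr$ and $\|\Lambda\|_*\le\sqrt{8r}\,\|\Lambda\|_F$;*
- *(ii) $\|\Omega_\Lambda\|_F^2=2d\|\Lambda\|_F^2$ and $\|\Omega_\Lambda\|^2\le2\|\Lambda\|_F^2$;*
- *(iii) $\langle Z,|\Omega_\Lambda|Z\rangle\le2\|\Lambda\|_*\|Z\|^2$.*

**Lemma 4.4** (Random layers are nondegenerate). *There are absolute constants $C_1,C',c',d_0>0$ such that, for $d\ge d_0$ and $K\ge C_1\sqrt{dr}$, a random layer is $(\beta,\gamma)$-nondegenerate with probability at least $1-e^{-d}$, where*
$$
\beta^2=C'\Big(1+\frac{\bar K\log d}{d}\Big),\qquad \gamma=\frac{c'\bar K^{3/2}}{\sqrt{dr}} .
$$

For the next lemma, write $R=H_1$. Let $\mathcal W$ be the following list of words, where $j,k\in\{2,\dots,K\}$ and $a,b,c\in\{0,1\}$:
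$$
R,\qquad R^aH_kR^c,\qquad R^aH_kR^bH_jR^c\quad(j\ne k\text{ or }b=1).
$$

**Lemma 4.5** (Short words are independent). *Let $r\le d/2$ and $2\le K\le\sqrt{dr}/20$. For a random layer, the matrices $(I-\Psi\Psi^\dagger)w\Psi$, $w\in\mathcal W$, are almost surely linearly independent over $\mathbb C$.*

**Lemma 4.6** (Universality). *If $d\ge6$ and $K\ge3$, the matrices $\mathrm iH_k$ of a random layer almost surely generate $\mathfrak{su}(d)$.*

### 4.3 Proof sketches of theorems

The complete proofs are in Appendix B.

**Theorem 2.4.** Fix a singular point and a matrix $\Lambda$ from Lemma 4.1. Nondegeneracy is preserved by unitary conjugation, so each layer contributes at least $\gamma\|\Lambda\|_*$ to the left side of Lemma 4.2. Hence $\operatorname{ind}(Q_\Lambda)$ grows linearly with $L$. Once it reaches $N$, (F1) shows that $\Phi$ is open.

**Theorem 3.2.** For fixed angles, the directions $Y_j$ within one layer are independent. The nuclear norm of $B_\theta(\Lambda)$ then concentrates strongly enough for a union bound over all angles and all $\Lambda$. This gives Lemma 4.4, and the dependence between layers is handled deterministically by Theorem 2.4.

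**Theorem 3.3.** We give $H_1$ a small positive angle in each layer and set all other angles to zero. Lemma 4.5 lets us prescribe the second-order response of the loss. We choose it to be a sum of squares weighted by the positive angles, minus a term controlled by their total. The total is the same at every depth.

## 5 Conclusion

Repeating a random layer removes all spurious local minima when it has more than a constant times $\sqrt{dr}$ generators, and fails to do so when it has fewer than a smaller constant times $\sqrt{dr}$. The positive result follows from a deterministic condition on a single layer and does not need a surjective Jacobian.

Several questions remain. We have not matched the constants in the threshold, and we do not know whether the exponent $5/4$ can be lowered to $1$. The observable in Theorem 3.3 is built from the layer, so that theorem does not describe typical observables. Theorem 2.4 does not exclude degenerate saddles above critical points of $F$. Finally, our results do not decide the case of layers of one- and two-qubit gates on many qubits.

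# Appendix

## A Proofs of the lemmas in Section 4.2

### A.1 Proof of Lemma 4.1

Write $U=U(\theta)$ and $Z=\sum_jt_jY_j$. The definition of $Y_j$ gives $U(\theta+\epsilon t)=Ue^{\epsilon t_MY_M}\cdots e^{\epsilon t_1Y_1}$. Hence
$$
\Phi(\theta+\epsilon t)=U\Big(I+\epsilon Z+\frac{\epsilon^2}2\Big(Z^2+\sum_{a<b}t_at_b[Y_b,Y_a]\Big)\Big)\Psi+O(\epsilon^3).
$$
If $t\in\ker D\Phi(\theta)$, then $Z\Psi=0$, so the second derivative is $U\sum_{a<b}t_at_b[Y_b,Y_a]\Psi$.

Define $\Lambda\in\mathfrak{su}(d)$ by $\langle\Lambda,X\rangle=\xi(UX\Psi)$ for $X\in\mathfrak{su}(d)$. The tangent space at $U\Psi$ is $U\mathfrak{su}(d)\Psi$, so $\Lambda\ne0$. The expansion shows that $\Lambda\perp Y_j$ for all $j$, and that $\xi\circ D^2\Phi=Q_\Lambda$ on the kernel.

Extend $\xi$ to a real linear functional on $\mathbb C^{d\times r}$. Then $\xi(UX\Psi)=\operatorname{Re}\operatorname{tr}(G^\dagger X\Psi)$ for some $G\in\mathbb C^{d\times r}$. Thus $\Lambda$ is the traceless part of $(G\Psi^\dagger-\Psi G^\dagger)/2$, which has rank at most $2r$. ∎

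### A.2 Proof of Lemma 4.2

*Completing the form to a Gram matrix.* Let $A$ be the symmetric matrix with $A_{ab}=v_a^T\Omega v_b$ for $a\le b$, so that $t^TAt=2Q(t)$. Let $p=\operatorname{ind}(Q)$ and $V=[v_1,\dots,v_M]$. By the spectral theorem, there is a $T\in\mathbb R^{p\times M}$ with $A+T^TT\succeq0$. For $\epsilon>0$, put
$$
w_j=(v_j,\epsilon T_{\cdot,j})\in\mathbb R^{n+p},\qquad D=\operatorname{diag}(I_n,2\epsilon^{-2}I_p),
$$
and extend $\Omega$ by zero to $\mathbb R^{n+p}$. The matrix $(A+T^TT)+V^TV+T^TT$ is positive semidefinite, so it is the Gram matrix of some real vectors $g_1,\dots,g_M$. They satisfy
$$
g_a^Tg_b=w_a^T(D+\Omega)w_b\qquad(a\le b).\tag{2}
$$
If $\sum_jc_jg_j=0$, then $Vc=0$ and $Tc=0$, and so $\sum_jc_jw_j=0$. Therefore there is a matrix $X$ with
$$
g_a^TX=w_a^T(D+\Omega)\qquad\text{for all }a.\tag{3}
$$

*A monotone sequence.* Let $\Pi_j$ be the orthogonal projector onto $\operatorname{span}(g_1,\dots,g_j)$, and set $S_j=X^T\Pi_jX-D$. These matrices are symmetric, and $S_1\preceq\dots\preceq S_M$. By (2) and (3), $Xw_j$ and $g_j$ have the same inner products with $g_1,\dots,g_j$. Thus $\Pi_jXw_j=g_j$, and (3) gives
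$$
S_jw_j=X^Tg_j-Dw_j=-\Omega w_j .
$$
Let $E_j=(S_j-\mathrm iI)^{-1}$ and $z_j=-(\Omega+\mathrm iI)w_j$. Then $E_jz_j=w_j$ and $E_j^T=E_j$, where transposes are taken without conjugation. Consequently,
$$
z_a^T(E_b-E_a)z_b=z_a^Tw_b-w_a^Tz_b=2v_a^T\Omega v_b.\tag{4}
$$

*Bounding the total variation.* Fix $m<M$. Let $\dot S=S_{m+1}-S_m\succeq0$, $S(\tau)=S_m+\tau\dot S$ and $E(\tau)=(S(\tau)-\mathrm iI)^{-1}$. Then $E'=-E\dot SE$, and
$$
\|E'\|_*\le\|E\dot S^{1/2}\|_F\|\dot S^{1/2}E\|_F=\operatorname{tr}\big(\dot S(S^2+I)^{-1}\big)=\frac{d}{d\tau}\operatorname{tr}\arctan S(\tau).
$$
Integrating over $\tau\in[0,1]$ and summing over $m$ gives
$$
\sum_{m<M}\|E_{m+1}-E_m\|_*\le\operatorname{tr}\arctan S_M-\operatorname{tr}\arctan S_1\le\pi(n+p).\tag{5}
$$

*Putting the results together.* Fix $l$, and let $Z_I$ and $Z_J$ have columns $z_a$, $a\in I_l$, and $z_b$, $b\in J_l$. Telescoping (4) yields
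$$
2\,(v_a^T\Omega v_b)_{a\in I_l,\,b\in J_l}=\sum_{m=\min I_l}^{\max J_l-1}\Gamma_m\,Z_I^T(E_{m+1}-E_m)Z_J\,\Gamma'_m ,
$$
where the coordinate projectors $\Gamma_m$ and $\Gamma_m'$ select $a\le m$ and $b>m$. Both $Z_I$ and $Z_J$ have operator norm at most $2(\kappa+\epsilon\|T\|)$. The ranges of $m$ are disjoint for different $l$. By (5), the sum in the lemma is at most $2\pi(\kappa+\epsilon\|T\|)^2(n+p)$. Let $\epsilon\to0$. ∎

### A.3 Proof of Lemma 4.3

Diagonalize $\Lambda$, with eigenvalues $\mathrm i\mu_a$ and $\sum_a\mu_a=0$. Then $\Omega_\Lambda$ multiplies the entry $Z_{ab}$ by $\mathrm i(\mu_a-\mu_b)$.

Outside a set of at most $2r$ exceptional indices, all $\mu_a$ are equal. So at most $4dr$ ordered pairs have $\mu_a\ne\mu_b$. The exceptional indices contribute at most $\sqrt{2r}\|\Lambda\|_F$ to $\sum_a|\mu_a|$. The others contribute no more, because they have a common sign and the trace is zero. This proves (i).

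Part (ii) follows from $\sum_{a,b}(\mu_a-\mu_b)^2=2d\sum_a\mu_a^2$ and $(\mu_a-\mu_b)^2\le2(\mu_a^2+\mu_b^2)$ for $a\neq b$.

For (iii), every row and column of $Z$ has Euclidean norm at most $\|Z\|$. Hence
$$
\sum_{a,b}|\mu_a-\mu_b||Z_{ab}|^2\le\sum_{a,b}(|\mu_a|+|\mu_b|)|Z_{ab}|^2\le2\|\Lambda\|_*\|Z\|^2 .\qquad∎
$$

### A.4 Proof of Lemma 4.4

In this proof, $C$, $c$ and $c_1$ are positive absolute constants that do not depend on $C_1$. We choose $C_1\ge6$ large, and then $d_0$ large. Set $h=\lfloor\min(K,C_1d)/2\rfloor$ and $q=\min(h,d)$. Then
$$
hq\ge C_1dr/3,\qquad q\ge\max(\sqrt d,\bar K/3),\qquad h\le C_1\min(q,\bar K).\tag{6}
$$

*Distribution at fixed angles.* Fix $\theta$. For $j\le K$, the matrix $U_{j-1}$ depends only on $W_1,\dots,W_{j-1}$. So $Y_1,\dots,Y_{2h}$ are independent copies of $\mathrm iW^\dagger PW$ with $W$ Haar. The adjoint representation is irreducible and $\|Y_j\|_F^2=d$. Hence, with $\alpha^2=d/(d^2-1)$, the vectors $y_j=Y_j/\alpha$ have mean zero and identity covariance on $\mathfrak{su}(d)$.

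The map $W\mapsto W^\dagger PW$ is 2-Lipschitz and $d\alpha^2\ge1$. By (F2), every $\lambda$-Lipschitz function $f$ of $(y_j)_j$ satisfies
$$
\Pr(|f-\mathbb Ef|\ge u)\le2e^{-cu^2/\lambda^2}.\tag{7}
$$
In particular, $\mathbb E\langle X,y_j\rangle^4\le C\|X\|_F^4$ for all $X\in\mathfrak{su}(d)$.

*The expected nuclear norm.* Let $\hat B(\Lambda)=B_\theta(\Lambda)/(\alpha^2\sqrt{2d})$, and note that $\alpha^2\sqrt{2d}\ge d^{-1/2}$. Fix $\Lambda\in\mathcal C_r$ with $\|\Lambda\|_F=1$, and put $\hat\Omega=\Omega_\Lambda/\sqrt{2d}$. Lemma 4.3 gives $\|\hat\Omega\|_F=1$ and $\|\hat\Omega\|^2\le1/d$. We have $\hat B=V_1^T\hat\Omega V_2$, where $V_1=[y_1,\dots,y_h]$ and $V_2=[y_{h+1},\dots,y_{2h}]$.

Let $s_k$ be the singular values of $\hat B$. Then $\mathbb E\sum_ks_k^2=h^2$, and
$$
\mathbb E\sum_ks_k^4=\sum_{a,a',b,b'}\mathbb E\,\hat B_{ab}\hat B_{a'b}\hat B_{a'b'}\hat B_{ab'} .
$$
A term with $a\ne a'$ and $b\ne b'$ equals $\|\hat\Omega\hat\Omega^T\|_F^2\le1/d$. There are at most $2h^3$ other terms. By the inequalities of Hölder and Minkowski, each is at most $\mathbb E\hat B_{11}^4\le C\,\mathbb E\|\hat\Omega y_{h+1}\|_F^4\le C^2$. Thus $\mathbb E\sum_ks_k^4\le Ch^4/q$. Hölder's inequality now gives
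$$
h^{3/2}\ \ge\ \mathbb E\|\hat B\|_*\ \ge\ \frac{(\mathbb E\sum_ks_k^2)^{3/2}}{(\mathbb E\sum_ks_k^4)^{1/2}}\ \ge\ 2c_1h\sqrt q .
$$

*Concentration.* We apply (7) three times, using $\|X^TX'\|_*\le\|X\|_F\|X'\|_F$.

1. The function $\|\hat\Omega^TV_1\|_F$ is $d^{-1/2}$-Lipschitz with mean at most $\sqrt h$. It exceeds $2\sqrt h$ with probability at most $2e^{-chd}$.
2. For fixed $V_1$ outside that event, $\|\hat B\|_*$ is $2\sqrt h$-Lipschitz in $V_2$.
3. The conditional mean $\mathbb E_{V_2}\|\hat B\|_*$ is Lipschitz in $V_1$ with constant $\mathbb E\|\hat\Omega V_2\|_F\le\sqrt h$.

Take $u=c_1h\sqrt q/2$ in the last two steps. Except with probability $6e^{-chq}$,
$$
c_1h\sqrt q\le\|\hat B(\Lambda)\|_*\le2h^{3/2}\le2\sqrt{C_1}\,h\sqrt q.\tag{8}
$$

*Uniformity in $\Lambda$.* We use the covering argument of Candès and Plan (2011). If $4r\le d$, let $\mathcal D$ be the set of anti-Hermitian matrices of rank at most $2r$ and Frobenius norm one. Otherwise, let $\mathcal D$ be the unit sphere of $\mathfrak{su}(d)$. The derivation of (8) used only Lemma 4.3(ii), which holds on all of $\mathfrak{su}(d)$. In both cases:

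- Every element of $\mathcal C_r$ is a multiple of the traceless part of some $A\in\mathcal D$.
- That traceless part has norm in $[2^{-1/2},1]$, because $|\operatorname{tr}A|^2\le d/2$.
- $\mathcal D$ contains an $\epsilon$-net of size at most $(C/\epsilon)^{Cdr}$. In the first case, cover the eigenvector matrix in operator norm and the eigenvalues in Euclidean norm.
- If $A,A'\in\mathcal D$ are within distance $\epsilon$, then $A-A'=\epsilon_1A_1+\epsilon_2A_2$ with $A_k\in\mathcal D$ and $|\epsilon_k|\le\epsilon$, by the spectral theorem.

The function $\phi(A)=\|\hat B(A)\|_*$ is a seminorm that depends only on the traceless part of $A$. Therefore
$$
\sup_{\mathcal D}\phi\le\max_{\rm net}\phi+2\epsilon\sup_{\mathcal D}\phi,\qquad \inf_{\mathcal D}\phi\ge\min_{\rm net}\phi-2\epsilon\sup_{\mathcal D}\phi .
$$
Take $\epsilon=c_1/(40\sqrt{C_1})$, and suppose that (8) holds for the normalized traceless part of every net point. Then $\sup_{\mathcal D}\phi\le4\sqrt{C_1}h\sqrt q$ and $\inf_{\mathcal D}\phi\ge c_1h\sqrt q/2$.

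*Uniformity in $\theta$.* The gates are $2\pi$-periodic. Take a grid of mesh $d^{-10}$ for the first $2h$ angles. The number of pairs of a grid point and a net point is at most $\exp(Ch\log d+Cdr\log C_1)$. By (6), for large $C_1$ and $d_0$, a union bound shows that (8) holds for all pairs except with probability $e^{-2d}$.

Moving $\theta$ to the nearest grid point changes each $Y_j$ by at most $4hd^{-10}$ in operator norm. For $A\in\mathcal D$, it therefore changes $\|B_\theta(A)\|_*$ by at most $16h^3d^{-19/2}$. For large $d_0$ this is at most $c_1/4$, while $h\sqrt{q/d}\ge1$. Hence, for all $\theta$ and all $\Lambda\in\mathcal C_r$,
$$
\|B_\theta(\Lambda)\|_*\ge\frac{c_1}4\,h\sqrt{q/d}\;\|\Lambda\|_F\ge\frac{c'\bar K^{3/2}}{\sqrt{dr}}\|\Lambda\|_* ,
$$
where the last step uses (6) and Lemma 4.3(i). This is condition (b).

*Condition (a).* Fix $\theta$ and unit vectors $t\in\mathbb R^{2h}$ and $x\in\mathbb C^d$. The function $\operatorname{Im}x^\dagger(\sum_jt_jY_j)x$ has mean zero and is 1-Lipschitz in $(Y_j)_j$. Its modulus exceeds $u$ with probability at most $2e^{-cdu^2}$.

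Take a union bound over the grid and over $1/4$-nets for $t$ and $x$, which have at most $9^{2h+2d}$ pairs. With $u^2=C(1+h\log d/d)$, the failure probability is at most $e^{-2d}$. Passing from the nets to all unit vectors loses a factor of at most $3$. Passing from the grid to all $\theta$ adds at most $4h\sqrt{2h}\,d^{-10}\le1$. Since $h\le C_1\bar K$, condition (a) follows. The total failure probability is at most $2e^{-2d}\le e^{-d}$. ∎

### A.5 Proof of Lemma 4.5

The Gram determinant of the stated matrices is a real analytic function on the connected manifold $U(d)^K$. It suffices to find one layer for which it is nonzero. By unitary invariance, we may also choose $\Psi$.

Let $H_{(k,e)}=R^eH_kR^e$, and number the $m=2(K-1)$ pairs $(k,e)$ as $1,\dots,m$. The identities
$$
R^aH_kR^c=R^{a+c}H_{(k,c)},\qquad R^aH_kR^bH_jR^c=R^{a+b+c}H_{(k,b+c)}H_{(j,c)},
$$
with exponents modulo 2, identify $\mathcal W$ with the words $R$, $R^aH_{(u)}$ and $R^aH_{(u)}H_{(v)}$, $u\ne v$.

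Put $s=\lceil m/r\rceil$, $g(v)=\lceil v/s\rceil$ and $r'=g(m)\le\min(r,m)$. Consider a space $\mathcal H$ with orthonormal basis
$$
x_1,\dots,x_{r'},\qquad y_1,\dots,y_m,\qquad z_c\ \ (c\in\mathbb Z/ms\mathbb Z).
$$
Let $q_u$ be the permutation that swaps $x_{g(u)}$ with $y_u$, swaps $y_v$ with $z_{us+v}$ for each $v\ne u$, and fixes the other basis vectors. The swaps are disjoint, so $q_u$ is a Hermitian involution. Let $\Psi'=[x_1,\dots,x_{r'}]$, and consider the matrices $\Psi'$, $q_u\Psi'$ and $q_uq_v\Psi'$ with $u\ne v$.

The entry in row $z_{us+v}$ and column $g(v)$ is nonzero only for $q_uq_v\Psi'$. Indeed, if it is nonzero for $q_{u'}q_{v'}\Psi'$, then $g(v')=g(v)$ and $u's+v'\equiv us+v\pmod{ms}$. These conditions force $v'=v$, and then $u'=u$. Among the remaining matrices, the entry in row $y_u$ and column $g(u)$ is nonzero only for $q_u\Psi'$. So all these matrices are independent, and those other than $\Psi'$ stay independent when the $x$-rows are deleted.

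On $\mathbb C^2\otimes\mathcal H$, set $R=\sigma_x\otimes I$ and $H_k=\operatorname{diag}(q_{(k,0)},q_{(k,1)})$, and use the input $|0\rangle\otimes\Psi'$. The word $R^aH_{(u)}H_{(v)}$ maps this input to $|a\rangle\otimes q_uq_v\Psi'$, and similarly for the shorter words. This gives the required independence.

The dimension used is
$$
2(r'+m+ms)\le12K+8K^2/r\le d/2 .
$$
Extend the space to $\mathbb C^d$. The added part has even dimension at least $d/2$. We can therefore extend each generator by diagonal entries $\pm1$ so that it becomes traceless, and hence conjugate to $P$. Place the other $r-r'$ columns of $\Psi$ in the added part. This does not affect the first $r'$ columns of the matrices in the lemma. ∎

### A.6 Proof of Lemma 4.6

If a fixed list of iterated commutators is a basis of $\mathfrak{su}(d)$ for one layer, analyticity makes it a basis for almost every layer. So one example suffices.

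Split $\mathbb C^d$ into $d/2\ge3$ blocks $\mathbb C^2$. Let $H_1=\bigoplus_a\sigma_z$ and $H_2=\bigoplus_a(\cos\varphi_a\,\sigma_z+\sin\varphi_a\,\sigma_x)$, with distinct $\varphi_a\in(0,\pi/2)$. Let $H_3$ swap the second basis vector of each block with the first basis vector of the next block, cyclically. Let $\mathfrak g$ be the generated Lie algebra.

Commutators of the first two generators give $\mathrm i\bigoplus_a\sin\varphi_a\,\sigma_y$, and then $\mathrm i\bigoplus_a\sin^{2k}\varphi_a\,\sigma_z$ for all $k\ge0$. By the Vandermonde determinant, $\mathfrak g$ contains $\mathrm i\sigma_z$ on each single block. Commuting this with $\mathrm iH_2$ shows that $\mathfrak g$ contains $\mathfrak{su}(2)$ on each block. Thus $\mathfrak g$ is invariant under conjugation by $SU(2)^{d/2}$.

Let $\mathcal E_a$ be conjugation by the matrix that is $-I$ on block $a$ and $I$ elsewhere. Applying $(1-\mathcal E_a)(1-\mathcal E_{a+1})$ to $\mathrm iH_3$ isolates its coupling between blocks $a$ and $a+1$, which is a $2\times2$ matrix of rank one. Since $SU(2)$ is transitive on unit vectors, $\mathfrak g$ contains all rank-one couplings between these blocks, and hence all couplings. The couplings between consecutive blocks generate $\mathfrak{su}(d)$. ∎

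## B Proofs of the theorems

### B.1 Proof of Theorem 2.4

Fix $\theta$ and a nonzero covector $\xi$ that annihilates the image of $D\Phi(\theta)$. Take $\Lambda$ from Lemma 4.1. Write $\Omega_\Lambda=|\Omega_\Lambda|^{1/2}\,\Omega\,|\Omega_\Lambda|^{1/2}$, where $\Omega$ is skew-symmetric and orthogonal on the range of $\Omega_\Lambda$. That range has dimension $n\le4dr$.

Apply Lemma 4.2 to $v_j=|\Omega_\Lambda|^{1/2}Y_j$. Let $I_l$ be the first $h$ gates of layer $l$, and $J_l$ the next $h$ gates. The form $Q$ is then $Q_\Lambda$.

Let $\theta^{(l)}$ be the angles of layer $l$, and let $V=U_{(l-1)K}$. The directions in this layer are $V^\dagger Y_j(\theta^{(l)})V$. By condition (a) and Lemma 4.3(iii), we may take $\kappa^2=2\beta^2\|\Lambda\|_*$. The $l$-th matrix in Lemma 4.2 is $B_{\theta^{(l)}}(V\Lambda V^\dagger)$. The matrix $V\Lambda V^\dagger$ lies in $\mathcal C_r$ and is orthogonal to the $Y_j(\theta^{(l)})$, so condition (b) applies. We obtain
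$$
L\gamma\|\Lambda\|_*\le4\pi\beta^2\|\Lambda\|_*\big(4dr+\operatorname{ind}(Q_\Lambda)\big).
$$
Since $80>24\pi$, this gives $\operatorname{ind}(Q_\Lambda)\ge2dr\ge N$. Restricting a form to a subspace lowers its index by at most the codimension. Therefore
$$
\operatorname{ind}\big(Q_\Lambda|_{\ker D\Phi(\theta)}\big)\ge N-\operatorname{rank}D\Phi(\theta).\tag{9}
$$

*(i)* By (9) and (F1), $\Phi$ is locally open at every singular point. At the other points it is a submersion. So $\Phi$ is open. If its image is also closed, it equals the connected manifold $\mathcal M$.

*(ii)* If $\theta$ minimizes $F\circ\Phi$ on an open set, then $\Phi(\theta)$ minimizes $F$ on the image of that set, which is open.

*(iii)* Suppose that $\theta$ is critical and $\xi=dF(\Phi(\theta))\ne0$. Then $\xi$ annihilates the image of $D\Phi(\theta)$, so the right side of (9) is positive. On $\ker D\Phi(\theta)$, the Hessian of $F\circ\Phi$ equals $Q_\Lambda$. It therefore has a negative eigenvalue.

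*(iv)* The loss (1) is a function of $\Phi(\theta)$. By (ii), a local minimum gives a local minimum $U$ of $\operatorname{tr}(OU\rho U^\dagger)$ on $SU(d)$. We recall the classical argument that $U$ is optimal. Stationarity gives $[O,U\rho U^\dagger]=0$. Let $o_a$ and $p_a$ be the eigenvalues of these two matrices in a common eigenbasis. Rotating the plane of eigenvectors $a,b$ by an angle $\varphi$ changes the value by $-(o_a-o_b)(p_a-p_b)\sin^2\varphi$. So the two spectra are oppositely ordered, and this determines the value. All local minima on $SU(d)$ thus have the value $\mathcal L_*$. ∎

### B.2 Proof of Theorem 3.2

Insert the values of $\beta$ and $\gamma$ from Lemma 4.4 into Theorem 2.4. The gates are periodic, so the image of $\Phi$ is compact and $\Phi$ is onto. ∎

### B.3 Proof of Theorem 3.3

The hypothesis forces $d\ge90$, so part (ii) follows from Lemma 4.6 and (F3) once (i) is proved. If $r>d/2$, we keep only $d/2$ columns of $\Psi$. We may thus assume that $r\le d/2$ and $K\le\sqrt{dr}/20$. Fix a layer for which the conclusion of Lemma 4.5 holds.

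*The loss.* By linear independence, there is a $\Xi\in\mathbb C^{d\times r}$ with $\Psi^\dagger\Xi=0$ such that the functional $\ell(A)=\operatorname{tr}(\Xi^\dagger A\Psi)$ satisfies
$$
\ell(H_kRH_k)=-\mathrm i\quad(k\ge2),\qquad \ell(w)=0\quad\text{for all other }w\in\mathcal W .
$$
Also $\ell(I)=0$. For constants $\eta,T>0$ chosen below, set
$$
G=\Psi-\eta\Xi,\qquad O=-e^{\mathrm iTR}GG^\dagger e^{-\mathrm iTR},\qquad\rho=\Psi\Psi^\dagger .
$$
Then $\mathcal L=-\|G^\dagger V\Psi\|_F^2$, where $V=e^{-\mathrm iTR}U(\theta)$.

*Coordinates.* Let $s_l$ be the sum of the angles of $R$ in layers $1,\dots,l$. For $k\ge2$, let $t_{lk}$ be the angle of $H_k$ in layer $l$. Put $\delta=s_L-T$ and $H_k(s)=e^{-\mathrm isR}H_ke^{\mathrm isR}$. Then
$$
V=e^{\mathrm i\delta R}\prod_{l,k}e^{\mathrm it_{lk}H_k(s_l)},
$$
with later gates on the left. We show that the point $s_l=lT/L$, $t=0$ is a local minimum.

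For now, treat $s=(s_l)$ as a parameter and expand in $(\delta,t)$. We have $V=I+Z+Z_2+O(\|(\delta,t)\|_2^3)$, where
$$
Z=\mathrm i\delta R+\mathrm i\sum_{l,k}t_{lk}H_k(s_l)
$$
and $Z_2$ is the quadratic term. For fixed $L$, the remainder is uniform in $s$. The matrix $Z$ lies in the complex span $\mathcal Z$ of $R$ and the words $R^aH_kR^c$, so $\ell(Z)=0$. By Lemma 4.5, $\nu(Z)=\|(I-\Psi\Psi^\dagger)Z\Psi\|_F$ is a norm on $\mathcal Z$.

Using $\|\Psi^\dagger V\Psi\|_F^2=r-\|(I-\Psi\Psi^\dagger)V\Psi\|_F^2$, we obtain
$$
\mathcal L=-r+\nu(Z)^2+2\eta\operatorname{Re}\ell(Z_2)+e(Z)+O(\|(\delta,t)\|_2^3),\tag{10}
$$
where
$$
e(Z)=2\eta\langle\Psi^\dagger Z\Psi,\Xi^\dagger Z\Psi\rangle-\eta^2\|\Xi^\dagger Z\Psi\|_F^2 .
$$
The space $\mathcal Z$ does not depend on $L$ or $T$. We fix $\eta$ so small that $|e|\le\nu^2/2$ on $\mathcal Z$. If $r=1$, then $\Xi^\dagger Z\Psi=\ell(Z)=0$, so $e=0$ and every $\eta>0$ is allowed.

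*The quadratic term.* Put $x_l=\tan s_l$, $u_{lk}=t_{lk}\cos^2s_l$ and $S_{lk}=\sum_{m\le l}u_{mk}$. The coefficients of $R$ and $H_k$ in $Z$ are $\mathrm i\delta$ and $\mathrm iS_{Lk}$. So there is a $c_2>0$, independent of $L$ and $T$, with
$$
\nu(Z)^2\ge c_2\Big(\delta^2+\sum_kS_{Lk}^2\Big).
$$
The matrix $Z_2$ is a combination of $I$, the products $RH_k(s)$, and the products
$$
H_k(s')H_j(s)=e^{-\mathrm is'R}H_ke^{\mathrm i(s'-s)R}H_je^{\mathrm isR}.
$$
Expand each exponential as $e^{\mathrm isR}=\cos s\,I+\mathrm i\sin s\,R$. The functional $\ell$ vanishes on all these terms except the last products with $j=k$, for which
$$
\ell\big(H_k(s')H_k(s)\big)=\cos s'\sin(s'-s)\cos s=\cos^2s\,\cos^2s'\,(\tan s'-\tan s).
$$
Therefore
$$
\begin{aligned}
\ell(Z_2)&=-\sum_k\sum_{l<l'}u_{lk}u_{l'k}(x_{l'}-x_l)=-\sum_k\sum_{l<L}(x_{l+1}-x_l)S_{lk}(S_{Lk}-S_{lk})\\
&=\sum_k\sum_{l<L}(x_{l+1}-x_l)\Big(S_{lk}-\frac{S_{Lk}}2\Big)^2-\frac{x_L-x_1}4\sum_kS_{Lk}^2 .
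\end{aligned}
$$

*Local minimality.* Choose $T\in(0,\pi/4)$ with $\eta\tan(2T)\le c_2/2$. For $0<s_1<\dots<s_L<2T$, the quadratic part of (10) is at least
$$
\frac{c_2}4\Big(\delta^2+\sum_kS_{Lk}^2\Big)+2\eta\sum_k\sum_{l<L}(x_{l+1}-x_l)\Big(S_{lk}-\frac{S_{Lk}}2\Big)^2 .
$$
This vanishes only if $\delta=0$ and all $S_{lk}=0$, that is, only if $(\delta,t)=0$. It is therefore positive definite, uniformly for $s$ in a small compact neighborhood of $(lT/L)_l$. Hence $\mathcal L\ge-r$ for all such $s$ and all small $(\delta,t)$. In particular, this holds when $\delta=s_L-T$. So the chosen point is a local minimum with value $-r$.

*The gap.* The matrix $X=\Xi\Psi^\dagger-\Psi\Xi^\dagger$ lies in $\mathfrak{su}(d)$. The derivative of $-\|G^\dagger e^{\epsilon X}\Psi\|_F^2$ at $\epsilon=0$ is $2\eta\|\Xi\|_F^2\ne0$. Thus $\Delta=-r-\mathcal L_*>0$. None of $O$, $\rho$ and $\Delta$ depends on $L$, which proves (i).

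For (iii), let $\chi=e^{\mathrm iTR}G/\|G\|_2$. The infidelity equals $1+\mathcal L/\|G\|_2^2$, and its minimum over $SU(d)$ is zero. At our local minimum it equals $1-(1+\eta^2\|\Xi\|_2^2)^{-1}$. Since every $\eta$ is allowed when $r=1$, this can be made at least $1-\varepsilon$. ∎

## C Proof of Corollary 2.5

The computation is a quantitative form of the fact that the Fourier matrix of prime order has zero defect (Tadej and Życzkowski, 2008).

Take $h=d-1$. The generators in each half of the layer commute with one another. Hence $Y_j=\mathrm iU_h^\dagger H_jU_h$ for all $j\le2h$. After conjugating by $U_h$, we may assume that $Y_j=\mathrm iH_j$. Traceless circulant matrices have zero diagonal, so these $2h$ matrices are orthonormal. Condition (a) therefore holds with $\beta=1$.

Let $\zeta=e^{2\pi\mathrm i/d}$, let $\mathsf C=\operatorname{diag}(1,\zeta,\dots,\zeta^{d-1})$, and let $\mathsf S$ be the cyclic shift. The complex spans of the two halves of the layer have orthonormal bases $\mathsf C^a/\sqrt d$ and $\mathsf S^b/\sqrt d$, with $1\le a,b<d$. On $\mathfrak{su}(d)$ we have $\langle\Lambda,Z\rangle=-\operatorname{tr}(\Lambda Z)$, which extends complex-linearly in $Z$. So, up to unitary factors on both sides, $B_\theta(\Lambda)$ has entries of modulus
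$$
\frac{|\operatorname{tr}(\Lambda[\mathsf S^b,\mathsf C^a])|}{d}=\frac{|\zeta^{ab}-1|\,|\operatorname{tr}(\Lambda\mathsf S^b\mathsf C^a)|}{d}\ge\frac{4\,|\operatorname{tr}(\Lambda\mathsf S^b\mathsf C^a)|}{d^2}.
$$
The inequality uses $2\sin(\pi/d)\ge4/d$ and the fact that the prime $d$ does not divide $ab$.

Suppose that $\Lambda\in\mathfrak{su}(d)$ is orthogonal to all $Y_j$. Then $\operatorname{tr}(\Lambda\mathsf S^b\mathsf C^a)=0$ whenever $a=0$ or $b=0$. The matrices $\mathsf S^b\mathsf C^a/\sqrt d$, $0\le a,b<d$, form an orthonormal basis of $\mathbb C^{d\times d}$. Hence
$$
\|B_\theta(\Lambda)\|_*\ge\|B_\theta(\Lambda)\|_F\ge4d^{-3/2}\|\Lambda\|_F\ge4d^{-2}\|\Lambda\|_* .
$$
Condition (b) holds with $\gamma=4/d^2$, and Theorem 2.4 applies for $L\ge20\,d^3r$. ∎
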